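# A short proof of the local characterization of symmetry-preserving pre-observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a smooth system that is invariant under a Lie group and has an equivariant output, and suppose the orbits in the state space have the dimension of the group. Bonnabel, Martin and Rouchon showed that, locally, the invariant pre-observers are the copies of the system corrected along an invariant frame, with gains that depend only on scalar invariants and an invariant output error and vanish with that error. We prove this theorem with one change of coordinates. The frame, the invariants and the output error are all read off from these coordinates, and no result of invariant theory is needed. The theorem concerns the form of the observer, not its convergence.

## I. Introduction

Symmetries have served in control theory to decompose systems [6], to design tracking controllers [3] and to design observers [1], [2], [4], [11]. A basic question in the last setting is which correction terms respect the symmetry. Theorem 1 of [1] answers it locally, for a smooth invariant system with equivariant output and a group whose orbits in the state space have the group's dimension. This paper gives a shorter proof of that theorem, under the same hypotheses.

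The proof in [1] rests on Cartan's moving frame method and has five stages:

1. Normalization equations are solved, and their solution is shown to be equivariant.
2. The normalized variables are shown to be invariant, and their completeness is quoted from [8].
3. A lemma produces an invariant frame.
4. A second theorem constructs the invariant output errors and classifies them, using completeness on two different spaces.
5. The observer is expanded on the frame.

Here we write the triple (estimate, input, output) as a group element $g$ applied to a triple whose first entry lies on a fixed affine subspace. In these coordinates the group moves $g$ and nothing else, so "invariant" means "independent of $g$". This observation replaces stages 1, 2 and 4, and the frame is a Jacobian matrix, checked in one line. The only tools are the inverse function theorem, the group law and the chain rule. The argument applies to every admissible choice of frame, invariants and output error, and it gives the gains explicitly.

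The paper is organized as follows. Section II-A gives the definitions and Section II-B the assumptions. The theorem and its complete proof are in Section II-C. Sections II-D and II-E give the formula for the gains and recover the other two general theorems of [1]. Section III computes two examples.

Invariant errors come from [2], [3], and the theorem and its definitions from [1]. The survey [5] quotes the theorem, and [4] adapts its proof to the case where the state space is the group. We know of no other proof of the general statement. Writing a space locally as the product of a group and a cross-section is classical. It underlies the moving frame method itself [7], [8] and the decompositions in [6], [9], and [10] notes that it can remove the action on the inputs. Such coordinates also appear in [1, §II-C.3], on the state space, where they are derived from the moving frame and play no part in the proof. We claim no novelty for them. Our contribution is to introduce them first, on state, input and output together, and to obtain the whole theorem from them.

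## II. Invariant systems, observers and errors

### A. Invariant systems and equivariant outputs

Let $G$ be a Lie group of dimension $r$ with identity $e$. A *local action* of $G$ on an open set $\Sigma$ is a smooth map $(g,\xi)\mapsto\phi_g(\xi)\in\Sigma$, defined on an open neighborhood of $\{e\}\times\Sigma$, with $\phi_e=\mathrm{id}$ and $\phi_k(\phi_g(\xi))=\phi_{kg}(\xi)$ whenever both sides are defined. As in [1], identities involving a group element are required only near $e$. Precisely, they must hold on some neighborhood of $\{e\}\times\Sigma$, where $\Sigma$ is the domain in question.

Consider the smooth system
$$
\frac{d}{dt}x=f(x,u),\qquad y=h(x,u),
$$
where $x,u,y$ belong to open sets $\mathcal X\subset\mathbb R^n$, $\mathcal U\subset\mathbb R^m$, $\mathcal Y\subset\mathbb R^p$. Let $G$ act locally on these sets by $\varphi_g$, $\psi_g$, $\varrho_g$. We write $D\varphi_g(x)$ for the $n\times n$ Jacobian matrix of $\varphi_g$ at $x$.

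**Definition 1.** The system is *invariant* and its output is *equivariant* if, respectively,
$$
f(\varphi_g(x),\psi_g(u))=D\varphi_g(x)f(x,u),\qquad h(\varphi_g(x),\psi_g(u))=\varrho_g(h(x,u)).
$$

**Definition 2.** A function of $(x,u,y)$ is *invariant* if it is unchanged when $(\varphi_g,\psi_g,\varrho_g)$ is applied to its arguments. An *invariant frame* is a smooth invertible matrix $W(x)$, with columns $w_1(x),\dots,w_n(x)$, such that $W(\varphi_g(x))=D\varphi_g(x)W(x)$.

### B. Basic assumptions

Throughout, the system is invariant and its output is equivariant. We fix $(x_0,u_0)\in\mathcal X\times\mathcal U$ and assume that $g\mapsto\varphi_g(x_0)$ has rank $r$ at $e$. In particular $r\le n$. These are the assumptions of [1], which requires the rank condition at every point.

The results of [1] are local, and so are ours. To make this precise, fix any compact set $K\subset\mathcal Y$ containing $h(x_0,u_0)$. Statements about $(\hat x,u,y)$ are made on a sufficiently small neighborhood of $\{(x_0,u_0)\}\times K$. One may take $K$ to be a single point, but $y$ need not be close to the estimated output.

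### C. Characterization of invariant pre-observers

**Definition 3.** The smooth system $\frac{d}{dt}\hat x=F(\hat x,u,y)$ is a *pre-observer* if $F(\hat x,u,h(\hat x,u))=f(\hat x,u)$. It is *invariant* if
$$
F(\varphi_g(\hat x),\psi_g(u),\varrho_g(y))=D\varphi_g(\hat x)F(\hat x,u,y).
$$

**Definition 4.** An *invariant output error* is a smooth invariant function $E(\hat x,u,y)\in\mathbb R^p$ that vanishes when $y=h(\hat x,u)$ and is invertible in $y$. Invertible means that $y\mapsto E(\hat x,u,y)$ is a diffeomorphism onto its image for each $(\hat x,u)$.

**Theorem 1** (Bonnabel, Martin and Rouchon). *Under the assumptions of Section II-B, the following statements hold locally.*

*(i) There exist an invariant frame $W=(w_1,\dots,w_n)$, a smooth full-rank invariant function $I(\hat x,u)\in\mathbb R^{n+m-r}$ and an invariant output error $E$.*

*(ii) For any such $W,I,E$, a smooth system $\frac{d}{dt}\hat x=F(\hat x,u,y)$ is an invariant pre-observer if and only if*
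$$
F(\hat x,u,y)=f(\hat x,u)+\sum_{i=1}^n\mathcal L_i\bigl(I(\hat x,u),E(\hat x,u,y)\bigr)\,w_i(\hat x)\tag{1}
$$
*for some smooth $\mathcal L=(\mathcal L_1,\dots,\mathcal L_n)^T$ with $\mathcal L(I,0)=0$.*

Near $E=0$ the correction can also be written in gain-matrix form, as $W\bar{\mathcal L}(I,E)E$ with $\bar{\mathcal L}(I,E)=\int_0^1\partial_E\mathcal L(I,tE)\,dt$.

**Proof.** *The coordinates.* Let $S$ be an affine subspace through $x_0$ whose direction is complementary to the image of $\partial_g\varphi_g(x_0)|_{g=e}$. It has dimension $n-r$, and the map $(g,s)\mapsto\varphi_g(s)$ on $G\times S$ has invertible differential at $(e,x_0)$. By the inverse function theorem, the equation $\hat x=\varphi_g(s)$ locally determines $(g,s)$ as a smooth function of $\hat x$. Hence
$$
(\hat x,u,y)=\bigl(\varphi_g(s),\psi_g(v),\varrho_g(z)\bigr)\tag{2}
$$
defines coordinates $(g,s,v,z)$, with $v=\psi_{g^{-1}}(u)$ and $z=\varrho_{g^{-1}}(y)$. We work on a small product neighborhood in these coordinates, chosen so that $g$ ranges over a connected set and $h(s,v)$ lies in the range of $z$.

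By the group law, an element $k$ sends $(g,s,v,z)$ to $(kg,s,v,z)$. Therefore
$$
\text{a function is invariant if and only if it does not depend on } g.\tag{$*$}
$$

*Part (i).* Set
$$
I=(s,v),\qquad E=h(s,v)-z,\qquad W=D\varphi_g(s).\tag{3}
$$
By $(*)$, $I$ and $E$ are invariant. The function $I$ has full rank because $(g,s,v)$ are coordinates for $(\hat x,u)$. The function $E$ is invertible in $y$ because $z=\varrho_{g^{-1}}(y)$ is, and it vanishes when $y=h(\hat x,u)=\varrho_g(h(s,v))$. The matrix $W$ is invertible and depends only on $\hat x$, and the chain rule gives
$$
W(\varphi_k(\hat x))=D\varphi_{kg}(s)=D\varphi_k(\hat x)\,W(\hat x).
$$

*Part (ii).* Let $W,I,E$ be any triple as in (i), and write $F=f+W\Lambda$. Applying $k$ to the arguments multiplies both $f$ and $W$ by the invertible matrix $D\varphi_k(\hat x)$. So $F$ is invariant if and only if $\Lambda$ is an invariant function, that is, by $(*)$, a function of $(s,v,z)$.

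By $(*)$ again, $I$ is a function of $(s,v)$ and $E$ is a function of $(s,v,z)$. The map $(s,v,z)\mapsto(I,E)$ is a triangular change of coordinates. Indeed, $(s,v)\mapsto I$ has full rank between spaces of equal dimension, so it is a diffeomorphism after shrinking, and $z\mapsto E$ is a diffeomorphism for each $(s,v)$. Thus $F$ is invariant if and only if $\Lambda=\mathcal L(I,E)$ with $\mathcal L$ smooth.

Finally, $F$ is a pre-observer if and only if $\Lambda$ vanishes when $y=h(\hat x,u)$, which reads $\mathcal L(I,0)=0$. ∎

**Remark.** Definition 4 spells out the word "invertible" of [1]. If $E$ were only required to be injective in $y$, the "if" part of (ii) would be unaffected, and the "only if" part would still hold for the triple (3). It would not hold for every triple. For the trivial group with $n=p=1$ and $h(x,u)=x$, the correction $\hat x-y$ is not a smooth function of $(\hat x,u)$ and $(\hat x-y)^3$.

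### D. Invariant pre-observers: a constructive method

To list the invariant pre-observers, choose $S$, solve (2) for $(g,s,v,z)$, and insert (3) into (1). At $g=e$ the matrix $W$ of (3) is the identity. So for this triple the gain of an invariant pre-observer $F$ is
$$
\mathcal L(s,v,\varepsilon)=F\bigl(s,v,h(s,v)-\varepsilon\bigr)-f(s,v).\tag{4}
$$
In words, the correction term may be prescribed freely for estimates on $S$, provided it vanishes with the output error, and symmetry determines it everywhere else.

Suppose the actions are global, Definition 1 holds for all $g\in G$, and $S$ is a submanifold for which $G\times S\to\mathcal X$ is a diffeomorphism. Then (2) is a global change of coordinates. With the triple (3), where $I$ now takes values in $S\times\mathcal U$, the same proof characterizes the pre-observers on all of $\mathcal X\times\mathcal U\times\mathcal Y$ that are invariant under all of $G$.

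When $S$ is the coordinate cross-section of [1], the moving frame of that paper is $\gamma(\hat x)=g^{-1}$, and (3) gives the same $I$, $E$ and $W$ as its construction.

### E. Invariant output errors and state errors

The other two general theorems of [1] are not needed above, and both follow from $(*)$.

**Corollary 1** ([1, Theorem 2]). *Let $I,E$ be as in Theorem 1. Locally, the invariant output errors are exactly the maps $\mathcal M(I,E)$ with $\mathcal M$ smooth, $\mathcal M(I,0)=0$, and $E\mapsto\mathcal M(I,E)$ invertible.*

**Proof.** The proof of (ii) shows that the smooth invariant functions are the smooth functions of $(I,E)$. The two conditions on $\mathcal M$ restate the remaining requirements of Definition 4. ∎

For the state error, apply the coordinates to the true state and write
$$
(x,u,\hat x)=\bigl(\varphi_g(s),\psi_g(v),\varphi_g(s+\eta)\bigr).
$$
This defines the invariant state error $\eta=\varphi_{g^{-1}}(\hat x)-\varphi_{g^{-1}}(x)$.

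**Corollary 2** ([1, Theorem 3]). *For an invariant pre-observer, and for $(x,u,\hat x)$ near $(x_0,u_0,x_0)$, one has $\frac{d}{dt}\eta=\Upsilon(\eta,I(x,u))$ with $\Upsilon$ smooth.*

**Proof.** In the coordinates $(g,s,v,\eta)$ the group again moves only $g$, so $(*)$ applies. As in [1], differentiating $\eta(\varphi_k(x),\varphi_k(\hat x))=\eta(x,\hat x)$ along $\bigl(f(x,u),F(\hat x,u,h(x,u))\bigr)$ shows that $\frac{d}{dt}\eta$ is an invariant function of $(x,u,\hat x)$. It therefore depends only on $\eta$ and $(s,v)$, and $(s,v)$ is a smooth function of $I(x,u)$. ∎

## III. Examples

Both systems are taken from [1]. In each, the coordinates (2) are global.

### A. The non-holonomic car

Let $R_\theta$ be the plane rotation of angle $\theta$. The system is
$$
\frac{d}{dt}q=u_1\begin{pmatrix}\cos\theta\\ \sin\theta\end{pmatrix},\qquad \frac{d}{dt}\theta=u_1u_2,\qquad y=q\in\mathbb R^2 .
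$$
An element $(a,\alpha)$ of $SE(2)$ sends $(q,\theta)$ to $(R_\alpha q+a,\theta+\alpha)$, sends $y$ to $R_\alpha y+a$, and fixes $u$. Take $S=\{(0,0)\}$. Then $g=(\hat q,\hat\theta)$ and $z=R_{-\hat\theta}(y-\hat q)$, so (3) reads
$$
I=u,\qquad E=R_{-\hat\theta}(\hat q-y),\qquad W=\begin{pmatrix}R_{\hat\theta}&0\\0&1\end{pmatrix}.
$$

### B. A chemical reactor

The state is $(X^{in},X,T)$, with positive entries, and the input is $u=(c,D,T^{in},Q)$. With $a(T)$ an Arrhenius factor and $k_0$ a constant,
$$
\frac{d}{dt}X^{in}=0,\quad \frac{d}{dt}X=D(X^{in}-X)-k_0a(T)X,\quad \frac{d}{dt}T=D(T^{in}-T)+c\,a(T)X+Q,\quad y=T.
$$
A change of unit $g>0$ multiplies $X^{in}$ and $X$ by $g$, divides $c$ by $g$, and fixes the other variables. Take $S=\{X=1\}$. Then $g=\hat X$, and (3) reads
$$
I=(\hat X^{in}/\hat X,\ \hat T,\ c\hat X,\ D,\ T^{in},\ Q),\qquad E=\hat T-y,\qquad W=\operatorname{diag}(\hat X,\hat X,1).
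$$
Part (ii) equally allows the invariant frame $\operatorname{diag}(\hat X^{in},\hat X,1)$ used in [1].

## IV. Conclusion

When the orbits in the state space have the dimension of the group, one local change of coordinates makes the group act on a single variable. An invariant pre-observer is then a pre-observer whose gain does not depend on that variable, which is the characterization of [1]. Choosing the gain (4) so that the observer converges is a separate problem, not addressed here.
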